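# Age of Information with Random Age-Proportional Processing Times: Lower Bounds and Asymptotically Optimal Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver requests at most $N$ updates in $[0,T]$. The distortion it accepts falls as its age grows, so that the work needed for an update is proportional to the age at the request. Bastopcu and Ulukus showed that if processing takes exactly $\alpha\le1$ times this age, the minimum average age is asymptotic to $(\frac12+\alpha)T/N$. We determine how far this law extends when $\alpha$ is replaced by i.i.d. positive factors $Z_i$ with $\mathbb E[Z^2\log^+Z]<\infty$, and policies are causal and non-preemptive. If $\mathbb EZ^2<1$, the law holds up to an explicit factor, which equals one only when $Z\le1$ almost surely. If $\mathbb EZ\le1\le\mathbb EZ^2$ and $\log Z$ is non-arithmetic, it fails. The minimum age then has order $T\log N/N$, $T/N^{\kappa-1}$ or $T/\log N$, according to whether the positive root of $\mathbb EZ^\kappa=1$ equals $2$, lies in $(1,2)$, or equals $1$. In all four regimes, threshold policies match our lower bounds, including the leading constant. If $\mathbb EZ>1$, the age is of order $T$ for every $N$.

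## I. Introduction

Age of information measures the time since the newest update held by a receiver was generated [1]. It has been optimized in queues, wireless networks, caches and computing systems; see [2] for a survey. In most of this work, the time needed to produce an update does not depend on when the update is requested.

Age-dependent distortion constraints, introduced by Bastopcu and Ulukus [3], create such a dependence. In [3, Section IV-A], a receiver with older information demands a more accurate update, and a request made at age $y$ takes time $\alpha y$ to process. For $\alpha\le1$, the optimal policy spaces its $N$ requests equally. Substituting it in the objective gives the average age

$$\Big(\frac12+\alpha\Big)\frac{T}{N+1+2\alpha}.\tag{1}$$

One motivation given in [3] is computation with stragglers, where the speed of the provider is not known in advance. We therefore let request $i$ take time $Z_iy$, where the $Z_i$ are i.i.d., positive, and have mean $\alpha$. A slow update now raises the age, which tightens the next distortion constraint, which lengthens the next update. We ask whether any request policy can preserve (1) against this feedback.

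We assume that $\mathbb E[Z^2\log^+Z]<\infty$, and that $\log Z$ is non-arithmetic in the middle three rows below. The minimum expected average age over causal non-preemptive policies is then as follows.

| Condition | Order of the minimum age |
|---|---|
| $\mathbb EZ^2<1$ | $T/N$ |
| $\mathbb EZ^2=1$ | $T\log N/N$ |
| $\mathbb EZ^\kappa=1$ for some $\kappa\in(1,2)$ | $T/N^{\kappa-1}$ |
| $\mathbb EZ=1$ | $T/\log N$ |
| $\mathbb EZ>1$ | $T$ |

We also identify the leading constant in the first four rows. The contrast with (1) is greatest at $\alpha=1$. There, (1) is about $3T/(2N)$, but an arbitrarily small zero-mean perturbation of the factor, with a density, raises the optimum to order $T/\log N$. The cause is lack of foresight: a receiver that knows the factors in advance achieves order $T/N$ whenever $\mathbb E\log Z<0$.

The proof rests on an identity that charges all of the expected age to the periods in which the receiver waits. We show that the price of waiting is nonnegative and find its behavior at small ages. We then construct potential functions that bound the total price paid by any policy.

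### A. Related Work

The closest work is [3], which solves the deterministic problem exactly. Tang et al. [4] study cache updates whose durations are deterministic, bounded and concave functions of the age. Yao, Wang and Shroff [5] combine an age-dependent distortion requirement with random measurement arrivals and erasures. Their requirement is bounded, so delays do not compound multiplicatively.

Yates [6] and Sun et al. [7] optimize waiting under random service times that the policy does not influence. The rule of waiting until the age reaches a threshold comes from these papers. To our knowledge, the minimum age under random age-proportional processing times has not been determined before.

Power tails in multiplicative recursions are due to Kesten [8] and Goldie [9], and Lemma 3 follows Goldie's renewal method. Those results concern uncontrolled recursions, while our bounds hold for all causal policies. The use of the Wiener–Hopf factorization to certify a threshold rule, as in Lemma 5, is an idea from irreversible investment and optimal stopping [10], [11].

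## II. System Model and Problem Formulation

The age $a(t)$ starts at $a(0)=0$ and grows at unit rate. If request $i$ is made at age $y_i$, the update arrives $Z_iy_i$ time units later and resets the age to $Z_iy_i$. As in [3], only one update is processed at a time, and it cannot be cancelled. Processing beyond the required time could only increase the age, so we do not consider it. The last request may be unfinished at time $T$.

The model is scale invariant, so we set $T=1$. Let $r_i$ be the time remaining at request $i$, and let $c_i$ be the part of its processing time that falls within the horizon. Unused requests are placed at time $1$. With $r_0=1$ and $c_0=0$,

$$c_{i-1}\le y_i\le r_{i-1},\qquad r_i=r_{i-1}-y_i,\qquad c_i=\min\{Z_iy_i,r_i\}\tag{2}$$

for $i=1,\dots,N+1$, where $y_{N+1}=r_N$. The total age is

$$A=\int_0^1a(t)\,dt=\sum_{i=1}^{N+1}\Big(\frac12y_i^2+c_iy_i\Big)\le\frac12.\tag{3}$$

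A policy is *causal* if $y_i$ depends only on $Z_1,\dots,Z_{i-1}$ and independent randomization. Let $\Delta_N$ be the infimum of $\mathbb EA$ over causal policies. For a general horizon, the minimum expected average age is $T\Delta_N$.

Write $\alpha=\mathbb EZ$, $\rho=\mathbb EZ^2$ and $\Pi_n=Z_1\cdots Z_n$, with $\Pi_0=1$. Logarithms are natural. The following assumption holds throughout.

**Assumption 1.** The factors are i.i.d. copies of $Z>0$, with $\mathbb E[Z^2\log^+Z]<\infty$. If $\alpha\le1\le\rho$, then $\log Z$ is non-arithmetic, i.e., it is not supported on $d\mathbb Z$ for any $d>0$.

If $\alpha\le1\le\rho$, strict convexity of $s\mapsto\mathbb EZ^s$ gives a unique $\kappa\in[1,2]$ with $\mathbb EZ^\kappa=1$, and

$$\mu=\mathbb E[Z^\kappa\log Z]\in(0,\infty).$$

If $\rho<1$, we set $\kappa=2$. For $\alpha<1$ and $s\ge1$, define

$$b_s=\exp\Big(-\sum_{n\ge1}\frac{\mathbb E[\min\{\Pi_n,1\}^s]}{n}\Big),\qquad \omega=\frac{b_1}{1-\alpha},\qquad B=\frac{b_\kappa}{\omega^\kappa}.\tag{4}$$

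The series converges because $\mathbb E\Pi_n=\alpha^n$. When $\kappa<2$, we also use a constant $K\in(0,\infty)$ that depends only on the law of $Z$. It is given by the integral (12).

**Theorem 1.** *Under Assumption 1, the following hold, with $N\to\infty$ in (a)–(d).*

*(a) If $\rho<1$, then*

$$\Delta_N\sim\Big(\frac12+\alpha\Big)\frac{\Gamma}{N},\qquad \Gamma=\frac{B}{1-\rho}=\exp\Big(\sum_{n\ge1}\frac{\mathbb E[((\Pi_n-1)^+)^2]}{n}\Big).$$

*(b) If $\rho=1$, then $\displaystyle\Delta_N\sim\Big(\frac12+\alpha\Big)\frac B\mu\,\frac{\log N}{N}$.*

*(c) If $\alpha<1<\rho$, then $\displaystyle\Delta_N\sim\Big(\frac\kappa2\Big)^\kappa\frac{KB}{N^{\kappa-1}}$.*

*(d) If $\alpha=1$, then $\displaystyle\Delta_N\sim\frac{K\mu}{2\log N}$.*

*(e) If $\alpha>1$, then $\displaystyle\Delta_N\ge\frac{\alpha-1}{2+2\alpha+\rho}$ for every $N$.*

The two forms of $\Gamma$ agree by (4) and the power series for $\log(1-\alpha)$ and $\log(1-\rho)$. The second form shows that $\Gamma=1$ if and only if $Z\le1$ almost surely.

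Sections III–V prove the theorem. For a function $f$, we write

$$\mathcal Df(y)=f(y)-\mathbb Ef(Zy).$$

## III. The Price of Waiting

In this section, $\alpha\le1$. Assumption 1 excludes $Z\equiv1$, so $\mathbb E\log Z<0$ and $R=\sum_{n\ge0}\Pi_n$ is finite almost surely.

Our reference is a *zero-wait process* with unlimited updates. It makes its first request at time $x>0$ and all later requests back-to-back. Its intervals are $Y_i=x\Pi_{i-1}$, and its request times are $t_i=Y_1+\dots+Y_i$, with $t_0=0$. Its age $a_x(t)$ equals $t$ on $[0,t_1)$ and $t-t_{i-1}$ on $[t_i,t_{i+1})$ for $i\ge1$. The requests accumulate at time $xR$, and we set $a_x(t)=0$ for $t\ge xR$. Define

$$m(v)=\mathbb Ea_1(v),\qquad M(v)=\int_0^vm(t)\,dt,\qquad u(x)=x^2M(1/x).$$

By scaling,

$$U(x,r):=\mathbb E\int_0^ra_x(t)\,dt=r^2u(x/r).$$

We set $U(0,r)=U(x,0)=0$. Note that $U(x,r)\le r^2/2$, with equality for $x\ge r$. Conditioning on $Z_1$ gives, for $0\le y\le r$,

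$$U(y,r)=\frac{y^2}2+\mathbb E\big[cy+U(c,r-y)\big],\qquad c=\min\{Zy,r-y\}.\tag{5}$$

The function $u$ is locally Lipschitz on $(0,\infty)$. We use the following version of its derivative:

$$u'(x)=2xM(1/x)-m(1/x).\tag{6}$$

Delaying the first request can reduce the age on individual sample paths. The first lemma shows that it cannot do so on average.

**Lemma 1.** *We have $m\le2$ and $u'\ge0$.*

**Proof:** Take $x=1$ and fix $v>0$. Let $\xi$ be the first $i\ge1$ with $2Y_i\ge v-t_{i-1}$. We claim that $a_1(v)\le2Y_\xi\mathbf 1\{\xi<\infty\}$.

This is clear if $v<1$ or $v\ge R$. Otherwise, $t_{j-1}\le v<t_j$ for some $j\ge2$. Then $\xi\le j$ and $a_1(v)=v-t_{j-2}$. If $\xi<j$, we have $a_1(v)\le v-t_{\xi-1}\le2Y_\xi$. If $\xi=j$, the condition fails at $j-1$, so $Y_{j-1}<v-t_{j-1}<Y_j$ and $a_1(v)<2Y_j$. This proves the claim. Since $(Y_i)$ is a nonnegative supermartingale, optional stopping gives $m(v)\le2$.

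For the second assertion, we use the pathwise identity

$$2\int_0^va_1(t)\,dt-v\,a_1(v)=\sum_{i\ge1}\mathbf 1\{t_{i+1}\le v\}\,Y_i\big(Y_i+2Y_{i+1}-a_1(v)\big).\tag{7}$$

For $t_j\le v<t_{j+1}$ with $j\ge1$, it follows from $v-a_1(v)=t_{j-1}$ and

$$\int_0^va_1(t)\,dt=\sum_{i<j}\Big(\frac12Y_i^2+Y_iY_{i+1}\Big)+\frac12a_1(v)^2.$$

For $v<1$ both sides vanish, and for $v\ge R$ both equal $\sum_i(Y_i^2+2Y_iY_{i+1})$.

Condition on $Y_1,\dots,Y_{i+1}$ with $t_{i+1}\le v$. Then $a_1(v)$ is the age at time $v-t_i$ of a zero-wait process started with $Y_{i+1}$. Its conditional mean is therefore at most $2Y_{i+1}$, and each term in (7) has nonnegative expectation. The absolute values of the terms sum to at most $4v^2$. Hence $2M(v)\ge v\,m(v)$, and $u'\ge0$ by (6). ∎

In particular, $u(x)\le2x$ and $0\le u'\le4$, so $u$ is Lipschitz on $[0,\infty)$ with $u(0)=0$. We can now express the age of any policy through its waiting periods.

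**Lemma 2.** *Every causal policy satisfies*

$$\mathbb EA=\mathbb E\sum_{i=1}^{N+1}C_i,\qquad C_i=\int_{c_{i-1}}^{y_i}r_{i-1}\,u'(x/r_{i-1})\,dx,\tag{8}$$

*where $0\le C_i\le r_{i-1}^2/2$, and $C_i=0$ if $r_{i-1}=0$.*

**Proof:** Since $Z_i$ is independent of $(y_i,r_{i-1})$, (5) gives

$$\mathbb E\big[\tfrac12y_i^2+c_iy_i\big]=\mathbb E\big[U(y_i,r_{i-1})-U(c_i,r_i)\big].$$

Sum over $i$ and use $U(c_0,r_0)=U(c_{N+1},r_{N+1})=0$. The terms regroup as $C_i=U(y_i,r_{i-1})-U(c_{i-1},r_{i-1})$. The bounds follow from Lemma 1 and $U(x,r)\le r^2/2$. ∎

Thus, waiting at age $x$ with time $r$ remaining costs $r\,u'(x/r)$ per unit time. To describe this price at small ages, let

$$\ell(x)=\begin{cases}(\frac12+\alpha)/(1-\rho),&\rho<1,\\[2pt] (\frac12+\alpha)\log(1/x)/\mu,&\rho=1,\\[2pt] K,&\rho>1,\end{cases}\qquad \ell_N=\ell(1/N).\tag{9}$$

We need two classical results.

- *Key renewal theorem* [12, Section XI.9]. Let $H$ be the renewal measure of a random walk on $\mathbb R$ with non-arithmetic steps of mean $\mu\in(0,\infty)$. If $\eta$ is directly Riemann integrable, then $\int\eta(t-z)H(dz)\to\mu^{-1}\int\eta$ as $t\to\infty$.
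- *Kesten–Goldie theorem* [8], [9, Theorem 4.1]. If $\mathbb EZ^\kappa=1$ for some $\kappa>0$, $\mathbb E[Z^\kappa\log^+Z]<\infty$ and $\log Z$ is non-arithmetic, then $\mathbb P(R>v)\le C_0v^{-\kappa}$ for some constant $C_0$ and all $v>0$.

**Lemma 3.** *As $x\to0$, we have $u'(x)\sim\kappa x^{\kappa-1}\ell(x)$. When $\rho>1$, the constant $K$ is finite and positive.*

**Proof:** We first show that $u(x)\sim x^\kappa\ell(x)$. Let $h=\mathcal Du$, which is continuous. By (5), for $x\le1$,

$$h(x)=\frac{x^2}2+x\,\mathbb E\min\{Zx,1-x\}-\mathbb E\int_{1-x}^1Zx\,m\Big(\frac t{Zx}\Big)dt.\tag{10}$$

Since $m\le2$ and $0\le u\le\frac12$, we get $|h(x)|\le2\min\{x,1\}^2$ for all $x>0$.

If $\alpha<1$, then $\mathbb ER<\infty$, so $m(v)\le v\,\mathbb P(R>v)\to0$ as $v\to\infty$. In this case, (10) and dominated convergence give $h(x)/x^2\to\frac12+\alpha$ as $x\to0$.

Since $\Pi_n\to0$ almost surely, telescoping yields

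$$u(x)=\sum_{n\ge0}\mathbb Eh(x\Pi_n).\tag{11}$$

If $\rho<1$, dominated convergence gives $u(x)/x^2\to(\frac12+\alpha)\sum_{n\ge0}\rho^n$, as required.

If $\rho\ge1$, let $H(\cdot)=\sum_{n\ge0}\mathbb E[\Pi_n^\kappa;\log\Pi_n\in\cdot]$. This is the renewal measure of a non-arithmetic walk with mean $\mu$. With $\eta(t)=e^{\kappa t}h(e^{-t})$, (11) becomes

$$e^{\kappa t}u(e^{-t})=\int\eta(t-z)H(dz),\qquad|\eta(t)|\le2\min\{e^{\kappa t},e^{-(2-\kappa)t}\}.$$

Suppose $\rho=1$. Then $\eta$ is bounded, tends to $\frac12+\alpha$ at $+\infty$, and decays exponentially at $-\infty$. Also, $H((-\infty,0])\le\sum_n\alpha^n<\infty$ and $H((t,t+1])\to1/\mu$. The integral is therefore asymptotic to $(\frac12+\alpha)t/\mu$.

Suppose $\rho>1$. Then $\kappa<2$ and $\eta$ is directly Riemann integrable, so

$$\frac{u(x)}{x^\kappa}\to K:=\frac1\mu\int_0^\infty\frac{u(z)-\mathbb Eu(Zz)}{z^{\kappa+1}}\,dz.\tag{12}$$

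To see that $K>0$, run (2) indefinitely with $y_1=x\le1$ and $y_{i+1}=c_i$. This is the zero-wait process cut at time $1$, so $\mathbb E\sum_iy_i^2\le2u(x)$. For $0\le r\le1$ and $z\ge0$, we have $r\min\{z,r\}^\kappa\ge rz^\kappa-z^2$, because $rz^\kappa\le z^2$ when $z>r$. Hence

$$\mathbb E[r_iy_{i+1}^\kappa]\ge\mathbb E[r_iy_i^\kappa-\rho y_i^2]\ge\mathbb E[r_{i-1}y_i^\kappa]-(1+\rho)\mathbb Ey_i^2.$$

Summing and using $y_i\to0$ gives $x^\kappa\le2(1+\rho)u(x)$. Thus $K>0$.

It remains to pass to the derivative. By (6), $xu'(x)=2u(x)-x\,m(1/x)$, and $0\le x\,m(1/x)\le\mathbb P(R>1/x)$. If $\rho<1$, then $\mathbb ER^2<\infty$ by Minkowski's inequality, and this probability is $o(x^2)$. If $\rho=1$, it is $O(x^2)$. In both cases it is $o(u(x))$, which proves the lemma for $\rho\le1$.

Let $\rho>1$. The age grows at most at unit rate and vanishes after $R$. Therefore $m(v')-m(v)\le C_0(v'-v)v^{-\kappa}$ for $v'>v$. For $0<\epsilon\le\frac12$, averaging gives

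$$\frac{M((1+\epsilon)v)-M(v)}{\epsilon v}-C_0\epsilon v^{1-\kappa}\le m(v)\le\frac{M(v)-M((1-\epsilon)v)}{\epsilon v}+4C_0\epsilon v^{1-\kappa}.$$

By (12), $M(v)\sim Kv^{2-\kappa}$. Letting $v\to\infty$ and then $\epsilon\to0$ gives $m(v)\sim(2-\kappa)Kv^{1-\kappa}$. Hence $xu'(x)\sim\kappa Kx^\kappa$. ∎

## IV. Lower Bounds for Causal Policies

The next lemma turns a potential function that grows no faster than the price of waiting into a lower bound. For $\alpha\le1$, let $\beta=2/\kappa-1\in[0,1]$.

**Lemma 4.** *Let $\alpha\le1$, $0<\delta<1$ and $\sigma,\gamma\ge0$. Let $\psi:[0,\infty)\to[0,\infty)$ have a bounded, continuous, nonnegative derivative, with $\psi(0)=0$. Suppose that*

$$r^\beta\psi'(r^\beta x)\le r\,u'(x/r)\qquad\text{for }\delta\le r\le1,\ 0<x\le\delta r,\tag{13}$$

$$\mathcal D\psi(y)\ge\sigma y-\gamma\qquad\text{for }0\le y\le\delta.\tag{14}$$

*Then*

$$\Delta_N\ge\sigma\Big(\frac\kappa2-\delta-\frac{\sqrt{2\Delta_N}}\delta\Big)-\gamma N.\tag{15}$$

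**Proof:** Fix a causal policy. Let $\nu$ be the first $i$ such that $y_i>\delta r_{i-1}$ or $r_{i-1}<\delta$. Since $y_{N+1}=r_N$, we have $\nu\le N+1$. Put $\hat y_i=r_{i-1}^\beta y_i$.

In (8), discard the terms with $i\ge\nu$ and apply (13) to the rest. Since $c_0=0$ and $r_i^\beta c_i\le Z_i\hat y_i$,

$$\mathbb EA\ge\mathbb E\sum_{i<\nu}\big[\psi(\hat y_i)-\psi(r_{i-1}^\beta c_{i-1})\big]\ge\mathbb E\sum_{i<\nu}\big[\psi(\hat y_i)-\psi(Z_i\hat y_i)\big].$$

Both $\hat y_i$ and the event $\{i<\nu\}$ are determined before $Z_i$ is revealed, and $\hat y_i\le\delta$ on this event. By (14), the last expression is at least $\sigma\,\mathbb E\sum_{i<\nu}\hat y_i-\gamma N$. Moreover,

$$\sum_{i<\nu}\hat y_i\ge\int_{r_{\nu-1}}^1r^\beta dr\ge\frac\kappa2-r_{\nu-1},\qquad r_{\nu-1}\le\delta+\frac{\max_iy_i}\delta.$$

Finally, (3) gives $\mathbb E\max_iy_i\le\sqrt{2\mathbb EA}$. Letting $\mathbb EA$ approach $\Delta_N$ proves (15). ∎

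The sequence $\Delta_N$ is nonincreasing. If it does not tend to zero, the lower bounds in Theorem 1(a)–(d) hold trivially. In the next two subsections, we may therefore assume that the square root in (15) is $o(1)$.

### A. The Mean Factor is Less Than One

With the notation (9), parts (a)–(c) of Theorem 1 all state that

$$\Delta_N\sim(\kappa/2)^\kappa B\,\ell_N\,N^{1-\kappa}.\tag{16}$$

We build the potential from the ladder variables of the walk $\log\Pi_n$. Let

$$\tau=\inf\{n\ge1:\Pi_n\le1\},\qquad\tau_+=\inf\{n\ge1:\Pi_n>1\},$$

and put $\Lambda=\Pi_\tau$ and $q=\mathbb P(\tau_+=\infty)$. The Spitzer–Baxter identities [12, Sections XII.7 and XVIII.3] state that

$$q=\frac1{\mathbb E\tau}=\exp\Big(-\sum_{n\ge1}\frac{\mathbb P(\Pi_n>1)}n\Big),\qquad1-\mathbb E\Lambda^s=\exp\Big(-\sum_{n\ge1}\frac{\mathbb E[\Pi_n^s;\Pi_n\le1]}n\Big).$$

Hence $q>0$ and

$$b_s=q(1-\mathbb E\Lambda^s).\tag{17}$$

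Define $P_-f(y)=\mathbb Ef(\Lambda y)$ and $P_+f(y)=\mathbb E[f(\Pi_{\tau_+}y);\tau_+<\infty]$. The Wiener–Hopf factorization [12, Section XII.3] states that

$$\mathcal D=(I-P_+)(I-P_-).\tag{18}$$

It applies to functions bounded by a multiple of $y$, because $\mathbb E[\Pi_{\tau_+};\tau_+<\infty]\le\sum_n\alpha^n<\infty$.

**Lemma 5.** *Let $\alpha<1$ and $\lambda=\kappa b_\kappa/b_1$. There is a continuously differentiable $\varphi$ with $\varphi(0)=0$ such that, for all $y\ge0$,*

$$0\le\varphi'(y)\le\min\{\kappa y^{\kappa-1},\lambda\},\qquad\mathcal D\varphi(y)\ge b_\kappa\Big(\frac{\kappa y}\omega-(\kappa-1)\Big).$$

**Proof:** Here $\kappa>1$. Define $g$ by $g(0)=0$ and $g'(y)=\kappa b_\kappa(1-y^{\kappa-1})^+$. It is nondecreasing, with maximum $(\kappa-1)b_\kappa$. Let $L_k$ be a product of $k$ independent copies of $\Lambda$, and set

$$G(y)=\frac1q\sum_{k\ge0}\mathbb Eg(L_ky),\qquad\varphi(y)=\lambda y-G(y).$$

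By (17), $\sum_{k\ge0}\mathbb EL_k^s=q/b_s$. We may therefore differentiate termwise:

$$G'(y)=\frac{\kappa b_\kappa}q\sum_{k\ge0}\mathbb E\big(L_k-y^{\kappa-1}L_k^\kappa\big)^+.$$

Bounding each positive part by $L_k$ gives $G'\le\lambda$. Dropping the positive parts gives $G'(y)\ge\lambda-\kappa y^{\kappa-1}$. Together with $G'\ge0$, this proves the bounds on $\varphi'$.

Next, $(I-P_-)G=g/q$. Since $g$ is nondecreasing and $\Pi_{\tau_+}>1$, we have $P_+g\ge(1-q)g$. Thus, by (18),

$$\mathcal DG=\frac{g-P_+g}q\le g\le(\kappa-1)b_\kappa.$$

The linear part of $\varphi$ contributes $\lambda(1-\alpha)y=\kappa b_\kappa y/\omega$ to $\mathcal D\varphi$, which completes the proof. ∎

Fix $\epsilon\in(0,1)$. By Lemma 3, for every small enough $\delta<1/e$ we have $u'(z)\ge(1-\epsilon/2)\kappa z^{\kappa-1}\ell(z)$ on $(0,\delta]$. Take

$$\theta=\frac\kappa{2\omega N},\qquad\psi(x)=(1-\epsilon)\,\ell_N\,\theta^\kappa\varphi(x/\theta).$$

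If $\rho\ne1$, then $\ell$ is constant, and (13) follows from $\varphi'(y)\le\kappa y^{\kappa-1}$ and $\beta\kappa=2-\kappa$.

If $\rho=1$, then $\beta=0$ and $\psi'(x)\le2(1-\epsilon)\ell_Nx'$, where $x'=\min\{x,\lambda\theta/2\}$. The function $x\mapsto x\,\ell(x/r)$ increases on $(0,\delta r]$. Hence, in the range of (13),

$$r\,u'(x/r)\ge2\Big(1-\frac\epsilon2\Big)x'\,\ell(x'/r)\ge2\Big(1-\frac\epsilon2\Big)x'\,\ell\Big(\frac{\lambda\theta}{2\delta}\Big).$$

The last factor is asymptotic to $\ell_N$, so (13) holds for all large $N$.

In both cases, Lemma 5 gives

$$\mathcal D\psi(y)\ge(1-\epsilon)\,\ell_N\,b_\kappa\theta^\kappa\big(2Ny-(\kappa-1)\big).$$

Lemma 4 now yields

$$\Delta_N\ge(1-\epsilon)\big(1-2\delta-o(1)\big)\,\ell_N\,Nb_\kappa\theta^\kappa.$$

Since $Nb_\kappa\theta^\kappa=(\kappa/2)^\kappa BN^{1-\kappa}$, letting $\delta$ and $\epsilon$ tend to zero proves the lower bound in (16).

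### B. The Mean Factor is Equal to One

Now $\kappa=\beta=1$. Fix $\epsilon\in(0,1)$, and take $\delta$ so small that $u'\ge(1-\epsilon)K$ on $(0,\delta]$. Let $\theta=1/(N\log N)$, and define $\psi$ by $\psi(0)=0$ and

$$\psi'(x)=(1-\epsilon)K\min\Big\{1,\frac{\log^+(1/x)}{\log(1/\theta)}\Big\}.$$

Then (13) holds. Since $\mathbb EZ=1$,

$$\mathcal D\psi(y)=\mathbb E\big[\psi(y)+\psi'(y)(Z-1)y-\psi(Zy)\big].\tag{19}$$

The bracket is nonnegative because $\psi$ is concave. When $y$ and $Zy$ both lie in $[\theta,1]$, it equals

$$\frac{(1-\epsilon)K}{\log(1/\theta)}\,y\,(Z\log Z-Z+1).$$

This is the case if $\theta/\delta\le y\le\delta$ and $\delta\le Z\le1/\delta$. Let $\mu_\delta=\mathbb E[Z\log Z-Z+1;\ \delta\le Z\le1/\delta]$. Then

$$\mathcal D\psi(y)\ge\frac{(1-\epsilon)K\mu_\delta}{\log(1/\theta)}\Big(y-\frac\theta\delta\Big)\qquad\text{for }0\le y\le\delta.$$

Since $N\theta\to0$ and $\log(1/\theta)\sim\log N$, Lemma 4 gives

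$$\liminf_{N\to\infty}\Delta_N\log N\ge(1-\epsilon)K\mu_\delta\Big(\frac12-\delta\Big).$$

As $\delta\to0$, we have $\mu_\delta\to\mu$. This proves the lower bound in (d).

### C. The Mean Factor is Greater Than One

Let $Q=\sum_{i=1}^{N+1}y_i^2$. Telescoping $r_{i-1}^2-r_i^2$ gives

$$\sum_iy_ir_{i-1}=\frac{1+Q}2,\qquad\sum_iy_ir_i=\frac{1-Q}2.$$

Since $r(z-r)^+\le z^2/4$, we have $y_{i+1}r_i\ge c_ir_i\ge Z_iy_ir_i-Z_i^2y_i^2/4$ for $i\le N$. Summing, using $r_{N+1}=0$, and taking expectations,

$$\frac{1+\mathbb EQ}2\ge\alpha\,\frac{1-\mathbb EQ}2-\frac\rho4\,\mathbb EQ.$$

Solving for $\mathbb EQ$ and using $A\ge Q/2$ proves (e).

## V. Policies That Attain the Lower Bounds

A *threshold policy* waits, if necessary, until the age reaches a prescribed level $\theta_i$:

$$y_i=\min\{r_{i-1},\max\{c_{i-1},\theta_i\}\},\qquad i\le N.$$

All thresholds below lie between two fixed positive multiples of $1/N$.

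Let $\alpha\le1$ and fix $\epsilon>0$. Choose $\delta<1$ so that $u'(z)\le(1+\epsilon)\kappa z^{\kappa-1}\ell(z)$ on $(0,\delta]$. Call an index $i\le N$ *late* if $r_{i-1}<\max_j\theta_j/\delta$. Only $O(1)$ late indices have $r_{i-1}>0$, so together they contribute $O(N^{-2})$ to (8). For every other $i\le N$, since $\ell$ is nonincreasing,

$$C_i\le(1+\epsilon)\,r_{i-1}^{2-\kappa}\int_{\min\{c_{i-1},\theta_i\}}^{\theta_i}\kappa x^{\kappa-1}\ell(x)\,dx.\tag{20}$$

### A. The Mean Factor is Less Than One

With unit threshold and no horizon, the intervals follow the chain $w_1=1$, $w_{l+1}=\max\{1,Z_lw_l\}$.

**Lemma 6.** *Let $\alpha<1$ and $s\ge1$. Then*

$$\frac1n\sum_{l\le n}\mathbb E\big(1-(Z_lw_l)^s\big)^+\to b_s.$$

*Moreover, the probability that $\sum_{l\le n}w_l<n\omega/(1+\epsilon)$ decays exponentially in $n$.*

**Proof:** The chain regenerates at $1$, with cycle length distributed as $\tau$. Within a cycle, $(1-(Z_lw_l)^s)^+$ vanishes except at the last step, where it is distributed as $1-\Lambda^s$. The renewal-reward theorem and (17) give the first claim.

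Next, $\mathbb Ew_{l+1}=\alpha\mathbb Ew_l+\mathbb E(1-Z_lw_l)^+$. Hence $\mathbb Ew_l\le1/(1-\alpha)$, and averaging over $l$ gives $\frac1n\sum_{l\le n}\mathbb Ew_l\to\omega$. Choose $n_0$ with $\sum_{l\le n_0}\mathbb Ew_l>n_0\omega/(1+\epsilon)$. Restarting the chain at $1$ every $n_0$ steps can only lower it, and makes the sums over these stretches i.i.d. The Chernoff bound for the lower tail of a sum of i.i.d. nonnegative variables gives the second claim. ∎

Fix an integer $J$. Since $\Delta_N$ is nonincreasing, it suffices to treat $N=Jn$. Split the requests into $J$ blocks of size $n$, labeled $k=J,J-1,\dots,1$ in order of time. In block $k$, use the threshold

$$\vartheta_k=\frac{(1+\epsilon)(\bar r_k-\bar r_{k-1})}{n\omega},\qquad\bar r_k=\Big(\frac kJ\Big)^{\kappa/2}.\tag{21}$$

Until the horizon is reached, the $l$th interval of block $k$ is at least $\vartheta_kw_l$, where $w$ is driven by the factors of that block. By Lemma 6, outside an event of exponentially small probability, each block $k$ starts with at most $\bar r_k$ time remaining, and $r_N=0$. The exceptional event is negligible in (8), because $\sum_iC_i\le(N+1)/2$.

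Off this event, $C_{N+1}=0$. If request $l+1$ of block $k$ is not late, (20) bounds its price by

$$(1+\epsilon)\,\bar r_k^{\,2-\kappa}\,\vartheta_k^\kappa\,\ell_N\Big[\big(1-(Z_lw_l)^\kappa\big)^++o(1)\Big],$$

where the factors are indexed within the block. The error is uniform, because

$$\int_0^{\vartheta_k}\kappa x^{\kappa-1}|\ell(x)-\ell_N|\,dx=o(\vartheta_k^\kappa\ell_N).$$

The first requests of the $J$ blocks contribute $O(\ell_NN^{-\kappa})$ in total. Summing and using Lemma 6,

$$\limsup_{N\to\infty}\frac{\Delta_N}{B\,\ell_N\,N^{1-\kappa}}\le\frac{(1+\epsilon)^{1+\kappa}}J\sum_{k=1}^J\Big[k\Big(1-\Big(1-\frac1k\Big)^{\kappa/2}\Big)\Big]^\kappa.$$

The summand tends to $(\kappa/2)^\kappa$ as $k\to\infty$. Letting $J\to\infty$ and $\epsilon\to0$ completes the proof of (16), and thus of (a)–(c).

When $\rho\le1$, the choice $J=1$ suffices, so a single threshold slightly above $1/(\omega N)$ approaches the optimum. When $\rho>1$, the thresholds (21) increase over time.

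### B. The Mean Factor is Equal to One

Use the constant threshold $1/N$, which guarantees $r_N=0$. Let $S=\sum_{i\le N}r_{i-1}(y_i-c_{i-1})$. By (20),

$$\mathbb EA\le(1+\epsilon)K\,\mathbb ES+O(N^{-2}).\tag{22}$$

Let $\phi(x)=\int_0^x\log^+(1/z)\,dz$, so that $0\le\phi\le1$ and $0\le-\phi''(z)\le1/z$ almost everywhere. Writing the bracket in (19), with $\phi$ in place of $\psi$, as a Taylor remainder gives

$$\mathcal D\phi(y)\le\mathbb E\int_y^{Zy}\frac{Zy-z}z\,dz=\mu y.$$

The policy waits only at ages below $1/N$, where $\phi'\ge\log N$. Since $c_0=r_N=0$,

$$\begin{aligned}S\log N&\le\sum_{i\le N}r_{i-1}\big[\phi(y_i)-\phi(c_{i-1})\big]\\&=\sum_{i\le N}y_i\phi(y_i)+\sum_{i\le N}r_i\big[\phi(y_i)-\phi(Z_iy_i)\big]+\sum_{i\le N}r_i\big[\phi(Z_iy_i)-\phi(c_i)\big].\end{aligned}$$

Let $y^*=\max_iy_i$. The first sum is at most $\phi(y^*)$. The second has expectation at most $\mu\,\mathbb E\sum_ir_iy_i\le\mu/2$. A nonzero term in the third requires $0<r_i<Z_iy_i$, which forces $y_{i+1}=r_i$ and $r_{i+1}=0$. There is at most one such term, and it is at most $y^*$. Therefore

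$$(\log N)\,\mathbb ES\le\frac\mu2+\mathbb E\big[\phi(y^*)+y^*\big].\tag{23}$$

The right side is bounded, so (22) gives $\mathbb EA\to0$. By (3), $y^*\to0$ in probability, and the right side of (23) tends to $\mu/2$. Applying (22) again gives $\limsup\Delta_N\log N\le(1+\epsilon)K\mu/2$. This proves (d) and completes the proof of Theorem 1. ∎

### C. The Factors are Known in Advance

The slower rates in Theorem 1 depend on causality, as the next result shows.

**Proposition 1.** *Under Assumption 1, if $\mathbb E\log Z<0$ and the receiver knows all the factors at time zero, it can achieve $\mathbb EA=O(1/N)$.*

**Proof:** Let $v_i=1/\sup_{k\ge0}Z_i\cdots Z_{i+k-1}$, where the empty product is $1$. This is a stationary sequence in $(0,1]$, and $v_{i+1}\ge Z_iv_i$. Put $V=v_1+\dots+v_{N+1}$ and $y_i=v_i/V$. This schedule is feasible, and all $y_i$ and $c_i$ are at most $1/V$. Hence $A\le3/(2V)$.

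Choose $s\in(0,1]$ with $\zeta=\mathbb EZ^s<1$. Restricting the supremum in $v_i$ to $k\le d$ makes it independent of $v_{i+d}$, and changes it with probability at most $\sum_{k>d}\zeta^k$. The covariances are therefore summable, and $\operatorname{Var}V=O(N)$. By Chebyshev's inequality, $\mathbb P(V<N\,\mathbb Ev_1/2)=O(1/N)$. Since $A\le\frac12$ always, the claim follows. ∎

The hypothesis $\mathbb E\log Z<0$ holds throughout regimes (a)–(d) and in part of regime (e).

## VI. Numerical Results

We evaluate Theorem 1 for two families. All values come from the formulas above, not from simulation.

First, let $Z$ be uniform on $(0,2\alpha)$, so that $\rho=4\alpha^2/3$. For $\alpha\le\frac12$, we have $\Gamma=1$. For $\frac12\le\alpha<1$, the variable $\Lambda$ is uniform on $(0,1)$. Wald's identity then gives $q=1-\log(2\alpha)$, and (17) gives $b_s=qs/(s+1)$. Hence

$$\Gamma=\frac{8(1-\alpha)^2}{(1-\log(2\alpha))(3-4\alpha^2)},\qquad\frac12\le\alpha<\frac{\sqrt3}2.$$

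For $\sqrt3/2\le\alpha\le1$, the exponent $\kappa$ solves $(2\alpha)^\kappa=1+\kappa$. The table compares the asymptotic minimum ages, with constants and exponents rounded.

| $\alpha$ | Constant factor, from (1) | Uniform factor, from Theorem 1 |
|---|---|---|
| $0.5$ | $T/N$ | $T/N$ |
| $0.8$ | $1.30\,T/N$ | $1.78\,T/N$ |
| $0.85$ | $1.35\,T/N$ | $4.71\,T/N$ |
| $\sqrt3/2$ | $1.37\,T/N$ | $0.67\,T\log N/N$ |
| $0.9$ | $1.40\,T/N$ | order $T/N^{0.67}$ |
| $0.95$ | $1.45\,T/N$ | order $T/N^{0.29}$ |
| $1$ | $1.50\,T/N$ | order $T/\log N$ |

Second, let $Z$ be exponential with mean $\alpha$. The order $T/N$ then holds exactly when $\alpha<1/\sqrt2$. At $\alpha=0.8$ and $\alpha=0.9$, the orders are about $T/N^{0.60}$ and $T/N^{0.26}$. For $1<\alpha\le1.78$, we still have $\mathbb E\log Z<0$. In this range, every causal policy has age of order $T$, while advance knowledge gives $O(T/N)$.

## VII. Conclusions and Discussion

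We determined how far the $T/N$ law of [3] extends to random processing speeds. Under Assumption 1, causal non-preemptive policies achieve this order if and only if $\mathbb EZ^2<1$. They keep the deterministic leading constant if and only if $Z\le1$ almost surely.

The result also describes long horizons with a fixed update rate. If $N$ is proportional to $T$, the minimum average age stays bounded in regime (a). In regimes (b)–(e), it grows as $\log T$, $T^{2-\kappa}$, $T/\log T$ and $T$, respectively. A provider that is fast enough on average may thus be unable to keep the average age bounded under any request policy with that rate.

The constant $K$ in regimes (c) and (d) is an integral determined by the zero-wait process, and we do not have a closed form for it. Our results do not cover arithmetic laws of $\log Z$ with $\alpha\le1\le\rho$, or policies that cancel an update in progress. A restarted request is made at a higher age and so needs more work. It remains open when cancellation improves the exponent.
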